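# How Bad Can a Proximity Cost Be? Geometric Bounds on the Inefficiency of Driving Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider open-loop driving games in which vehicles, modeled as points, pay a personal cost and a common non-increasing function of their pairwise distances. We ask how inefficient equilibria can be when this function is arbitrary. Assuming that it takes values in $[0,1]$ and that personal costs are at least $\beta>0$ per time step, we show that the geometry of the distance governs the answer. For $\beta\ge5/3$, the worst-case Price of Anarchy (PoA) in any finite-dimensional normed space is the supremum of the squared spectral radii of its bipartite unit-ball graphs. It equals 4 on a line and 16 for rectangular safety zones, and it lies between 17 and 21 in the Euclidean plane. In the first two cases we find the exact PoA for every $\beta$. For threshold costs and large $\beta$, the guarantee improves if vehicles optimize a continuous surrogate of their true cost. As $\beta\to\infty$, the best guarantee of this kind tends to 3, 9 and 7, respectively.

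## I. Introduction

Game-theoretic motion planners usually couple vehicles through a penalty on small distances. The designer chooses its shape, for instance a polynomial, a sigmoid or a sharp safety threshold. The planner may converge to any equilibrium, so an efficiency guarantee should ideally cover all equilibria and all such shapes.

Zanardi, Sessa, Käslin, Bolognani, Censi and Frazzoli [1] initiated the study of the PoA of driving games. They start from general proximity costs that are monotone in the distance. To obtain bounds, they replace these by congestion costs, which measure the overlap of inflated vehicle footprints. For linear load functions this gives $\mathrm{PoA}\le5/2$. We ask about the games before that replacement: *how inefficient can equilibria be if the proximity cost is only known to be bounded and to decrease with distance?*

The answer is a larger constant that depends on the shape of the safety zone. The congestion cost then finds a second use: given to the vehicles as their objective, it can guarantee a lower true social cost than the true objective does.

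### A. Related Work

The bounds of [1] refine the exact PoA of polynomial congestion games [2], using smoothness [3]. Linear programs now give the exact PoA and optimal local tolls for broad classes of games whose costs separate over resources [4], [5]. Non-separable costs have been studied for non-atomic flows, under positive semidefiniteness [6], [7] or in models of mixed autonomy [8]. The kernel of a safety threshold is not positive semidefinite, and these results do not cover it.

In multi-vehicle models, Hu et al. [9] bound the inefficiency of minimizers of an approximate potential, whereas we treat all equilibria. Hanaka et al. [10] show that routing with crossing costs has unbounded PoA. Unit disk geometry enters the PoA of spectrum sharing games [11], where positions are fixed and channels are chosen.

Our main inequality is closest to the small-ball inequalities that followed the 123 theorem of Alon and Yuster [12]. For i.i.d. vectors, Li and Madiman [13, Thm. 3.1], extending [14], [15], prove
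$$\Pr(\|\xi+\xi'\|\le1)\le\kappa\Pr(\|\xi-\xi'\|\le1),$$
with $\kappa$ as in Definition 3. We identify the optimal constant of a two-distribution version. As a by-product, the Euclidean planar constant $\kappa=5$ improves to $\sqrt{21}$.

We borrow the mass-shifting argument of Motzkin and Straus [16], and the cyclic assignment of roles used in lower bounds for congestion games [2], [3].

### B. Contribution

For the model of Section II, we obtain the following.

- We bound the PoA through two geometric constants of the norm, and characterize it for $\beta\ge5/3$ (Theorem 8).
- We determine it for every $\beta>0$ on a line and for rectangular or Manhattan distance (Theorem 9).
- In the Euclidean plane we place it between $\max\{17,1+5/\beta\}$ and $\max\{21,11+5/\beta\}$ (Theorem 10). We do not determine the exact Euclidean value.
- For threshold costs we find optimal continuous surrogate objectives: for $\beta\ge4$ on a line and for rectangles, and asymptotically as $\beta\to\infty$ in the Euclidean plane (Theorem 13).

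## II. Preliminaries

### A. Driving Games with Proximity Costs

Positions lie in a normed space $V$ of finite positive dimension. Three cases matter most:

- the line, which models a multi-lane road where only longitudinal gaps are penalized;
- the plane $\ell_\infty^2$, which after a linear change of coordinates covers aligned rectangular safety zones and Manhattan distance;
- the Euclidean plane.

There are $n$ players and $T$ time steps. Player $i$ selects a trajectory $\gamma_i:\{0,\dots,T-1\}\to V$ from a finite set $\Gamma_i$ and pays
$$J_i(\gamma)=J_i^{\rm per}(\gamma_i)+\sum_t\sum_{j\ne i}f(\|\gamma_i(t)-\gamma_j(t)\|).$$
Throughout, $f:[0,\infty)\to[0,1]$ is non-increasing and $J_i^{\rm per}\ge\beta T$, with $\beta>0$. Thus $\beta$ compares the personal cost of one step with the largest penalty for one encounter. After scaling, this includes the truncated power costs of [1, Eq. (1)]. We call $f(\delta)=\mathbf 1[\delta\le1]$ the *unit threshold*.

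### B. Equilibria and Efficiency

A profile is a Nash equilibrium (NE) if no player can lower its cost by changing only its own trajectory. One exists, since symmetric pairwise costs give a finite potential game. The social cost is $C=\sum_iJ_i$.

**Definition 1.** $\mathrm{PoA}_V(\beta)$ is the supremum of $C(\gamma)/\min C$ over all games as above and all their NE $\gamma$.

**Remark 2.** The parameter $\beta$ cannot be replaced by the ratio of personal to true proximity cost at equilibria and optima, the analogue of $\alpha^\star$ in [1]. Take the unit threshold, $T=1$, and two distant points $p,q$. Let their personal costs be $1,\varepsilon$ for one player and $\varepsilon,1$ for the other. No equilibrium or optimum has any proximity cost, yet the PoA is $1/\varepsilon$. A linear congestion cost avoids this because each vehicle pays for its own footprint, which has the effect of $\beta=1$.

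## III. From Proximity Costs to Unit-Ball Graphs

Call a set *separated* if its pairwise distances exceed 1. For finite separated $X,Y\subset V$, join $u\in X$ to $v\in Y$ when $\|u-v\|\le1$. Let $A_{X,Y}$ be the resulting $X\times Y$ zero-one matrix. Its Euclidean operator norm is the spectral radius of this *bipartite unit-ball graph*.

**Definition 3.** Let $\kappa$ be the largest size of a separated subset of the closed unit ball, and let $\Lambda=\sup_{X,Y}\|A_{X,Y}\|$.

All degrees are at most $\kappa$, and arbitrarily long paths occur along a line. Hence $2\le\Lambda\le\kappa$.

**Example 4.** Take the Euclidean plane, the unit threshold, $T=1$ and all personal costs equal to 1. Place two groups of five vehicles at two distant points. Around each group draw a regular pentagon of circumradius 1. Each vehicle has one alternative: its own vertex of the pentagon around the other group. Staying costs 5 and deviating costs 6, so staying is a NE. If everybody moves, each pays 1. The ratio is 5, twice the linear congestion bound.

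For configurations $x,y\in V^n$, define
$$F(x,y)=\sum_{i,j}f(\|x_i-y_j\|),\qquad E(x)=F(x,x)-nf(0).$$
So $E(x)$ is the total proximity cost of one time step. We identify a configuration with its multiplicity function on $V$ and extend $F$ bilinearly.

**Lemma 5.** Let $f$ be the unit threshold, $\Theta$ a convex functional, $c$ a constant, and $z\ge0$ finitely supported. There is $z'\ge0$ with the same total mass, supported on a separated subset of $\operatorname{supp}z$, such that
$$\Theta(z')-cF(z',z')\ge\Theta(z)-cF(z,z).$$
If $z$ is integer-valued, so is $z'$.

*Proof.* Suppose $u\ne v$ lie in the support and $\|u-v\|\le1$. Then $d=\mathbf 1_u-\mathbf 1_v$ satisfies $F(d,d)=0$. The objective is therefore convex along $z+sd$ for $-z_u\le s\le z_v$, and one endpoint is at least as good as $z$. Moving there shrinks the support. Repeat until it is separated. ∎

**Lemma 6.** Let $\lambda,\mu>0$ with $\lambda\mu\ge\Lambda^2/4$. For every admissible $f$ and all $x,y\in V^n$,
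$$F(x,y)\le\mu E(x)+\lambda E(y)+(\lambda+\mu)n.\tag{1}$$
If also $\lambda\ge\kappa$, then
$$F(x,y)\le\mu E(x)+\lambda E(y)+\kappa n.\tag{2}$$

*Proof.* On the finitely many distances that occur, $f$ agrees with a sum $\sum_ha_h\mathbf 1[\delta\le\rho_h]$, where $a_h\ge0$, $\rho_h>0$ and $\sum_h a_h\le1$. By linearity and scaling, it suffices to treat the unit threshold.

Apply Lemma 5 to $F(x,y)-\mu F(x,x)-\lambda F(y,y)$, first in $x$ and then in $y$. We may thus assume that the supports $X,Y$ are separated, with integer multiplicities $x_u,y_v\ge1$. Then $E(x)=\sum_ux_u(x_u-1)$, likewise for $y$, and
$$F(x,y)=\sum_{u\sim v}x_uy_v\le\Lambda\|x\|_2\|y\|_2\le\mu\|x\|_2^2+\lambda\|y\|_2^2.$$
This is (1). For (2), sum the identity
$$x_uy_v=(x_u-1)(y_v-1)+(y_v-1)+x_u$$
over the edges. Bounding the first term spectrally and the others by degrees gives
$$F(x,y)\le\mu\sum_u(x_u-1)^2+\lambda\sum_v(y_v-1)^2+\kappa\sum_v(y_v-1)+\kappa n.$$
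The first term is at most $\mu E(x)$. Since $\lambda\ge\kappa$, the next two total at most $\lambda E(y)$. ∎

**Corollary 7.** Let $\xi,\xi',\eta,\eta'$ be independent random vectors in $V$, with $\xi'$ distributed as $\xi$ and $\eta'$ as $\eta$. Then
$$\Pr(\|\xi-\eta\|\le1)^2\le\Lambda^2\Pr(\|\xi-\xi'\|\le1)\Pr(\|\eta-\eta'\|\le1),$$
and the constant is optimal.

*Proof.* Apply (1) to $n$ independent samples of each law. Take expectations, divide by $n^2$, let $n\to\infty$, and optimize $\lambda,\mu$. For optimality, take laws proportional to non-negative top singular vectors of $A_{X,Y}$. ∎

Giving $\eta$ the law of $-\xi$ replaces $\kappa$ by $\Lambda$ in the inequality quoted in Section I-A.

## IV. Inefficiency Bounds

For $L\ge2$, put $S=1+\kappa/\beta$ and
$$\Phi(\kappa,L,\beta)=\begin{cases}L^2,&\beta\ge\dfrac{2\kappa}{L^2-1},\\[3mm]\dfrac{S+\sqrt{S^2-L^2}}{2-S+\sqrt{S^2-L^2}},&\text{otherwise.}\end{cases}$$

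**Theorem 8.** For every $V$, every $\beta>0$ and every $L\ge\max\{\Lambda,\sqrt{2\kappa}\}$,
$$\max\Big\{\Lambda^2,1+\frac\kappa\beta\Big\}\le\mathrm{PoA}_V(\beta)\le\Phi(\kappa,L,\beta)\le\max\Big\{L^2,\frac{L^2+1}2+\frac\kappa\beta\Big\}.$$
Moreover, $\mathrm{PoA}_V(\beta)=\Lambda^2$ for $\beta\ge5/3$.

In particular, the PoA is $\kappa/\beta+O(1)$ as $\beta\to0$, when safety dominates the personal costs.

**Theorem 9.** For $V=\ell_\infty^m$ we have $\kappa=\Lambda=2^m$, and for every $\beta>0$,
$$\mathrm{PoA}_V(\beta)=\Phi(2^m,2^m,\beta).$$

On a line this is $2+\sqrt5$ at $\beta=1$, and 4 for $\beta\ge4/3$. For rectangles it is 16 for $\beta\ge8/15$.

**Theorem 10.** In the Euclidean plane, $\kappa=5$ and $17\le\Lambda^2\le21$. Consequently,
$$\max\{17,1+5/\beta\}\le\mathrm{PoA}_V(\beta)\le\max\{21,11+5/\beta\}.$$

The upper bounds come from smoothness, so they extend to coarse correlated equilibria [3]. The lower bounds use only the unit threshold. We now prove Theorems 8 and 9. The geometric part of Theorem 10 is proved in the Appendix.

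### A. Proof of the Upper Bounds

Let $\gamma,\gamma'$ be any two profiles, with total personal costs $P,P'$ and total proximity costs $E,E'$. Put $N=nT$, so that $P,P'\ge\beta N$. Suppose that Lemma 6 holds with additive term $cn$, and that
$$\lambda\ge1,\qquad\mu<1,\qquad c\le\beta(\lambda+\mu-1).\tag{3}$$
Then $cN\le(\lambda-1)P'+\mu P$, and hence
$$\begin{aligned}\sum_iJ_i(\gamma_i',\gamma_{-i})&\le P'+\sum_tF(\gamma(t),\gamma'(t))\\&\le P'+\mu E+\lambda E'+cN\le\lambda C(\gamma')+\mu C(\gamma).\end{aligned}$$
If $\gamma$ is a NE, the left side is at least $C(\gamma)$. So the PoA is at most $\lambda/(1-\mu)$. We make three choices.

1. If $\beta\ge5/3$, use (1) with $\lambda=\Lambda^2/2$ and $\mu=1/2$. Since $c=\lambda+\mu\ge5/2$, condition (3) holds. The bound is $\Lambda^2$.
2. If $\beta\ge2\kappa/(L^2-1)$, use (2) with $\lambda=L^2/2\ge\kappa$ and $\mu=1/2$. The bound is $L^2$.
3. If $\beta<2\kappa/(L^2-1)$, then $S>(L^2+1)/2$, so $z^2-Sz+L^2/4$ is negative at $z=L^2/2$. Its roots satisfy $\lambda>L^2/2$ and $0<\mu<1/2$. Thus (2) applies, $\kappa=\beta(\lambda+\mu-1)$, and $\lambda/(1-\mu)=\Phi$.

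In the third case, $\Phi=S-\mu+L^2/(4(1-\mu))$. This expression increases with $\mu\in[0,1/2]$. Setting $\mu=1/2$ gives the last inequality of Theorem 8. ∎

### B. Proof of the Lower Bounds

Fix the unit threshold. Call a triple *attainable* if it is a limit of triples $\frac1n(E(x),E(y),F(x,y))$ with $x,y\in V^n$, where $n$ may vary.

**Lemma 11.** Let $(e,e',c)$ be attainable.

(i) For all $a,b\ge0$, the triple $(e+a^2,\ e'+b^2,\ c+\Lambda ab)$ is attainable.

(ii) If $c>e$, then $\mathrm{PoA}_V(\beta)\ge(\beta+e)/(\beta+e')$.

*Proof.* By taking limits, it suffices to treat a triple that comes from a pair $x,y\in V^n$.

(i) Choose separated $X,Y$ and non-negative unit vectors $p,q$ with $p^\top A_{X,Y}q$ close to $\Lambda$. Take $M^2$ mutually distant translates of the pair $(x,y)$, and a translate of $(X,Y)$ far from them. Add $\lfloor aM\sqrt n\,p_u\rfloor$ vehicles at each $u\in X$ to the first configuration. Add $\lfloor bM\sqrt n\,q_v\rfloor$ vehicles at each $v\in Y$ to the second. Equalize the two sizes with isolated vehicles.

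The common size is $M^2n+O(M)$. The added vehicles contribute
$$M^2n\,(a^2,\ b^2,\ ab\,p^\top A_{X,Y}q)+O(M)$$
to the three sums. Let $M\to\infty$, and then let $p^\top A_{X,Y}q\to\Lambda$.

(ii) Replace the pair by two distant translates of itself, which does not change the triple. We can then label the points so that $\|x_k-y_k\|>1$ for all $k$. Let $T=n$, and give player $i$ the two trajectories
$$\gamma_i(t)=x_{i+t},\qquad\gamma'_i(t)=y_{i+t},$$
with indices modulo $n$. Both have personal cost $\beta T$.

At $\gamma$, each player pays $\beta n+E(x)$. A lone deviator pays $\beta n+F(x,y)$, which is larger, so $\gamma$ is a NE. At $\gamma'$, each player pays $\beta n+E(y)$. ∎

*Lower bounds in Theorem 8.* The triple $(0,0,0)$ is attainable. Apply Lemma 11 with $a=sb$ and $0<s<\Lambda$. Letting $b\to\infty$ and $s\uparrow\Lambda$ gives the bound $\Lambda^2$.

Next, let $x$ consist of $\kappa$ vehicles at the origin, and let $y$ be a separated set of $\kappa$ points in the unit ball. This gives the triple $(\kappa-1,0,\kappa)$. Taking $b=0$ and $a\uparrow1$ gives the bound $1+\kappa/\beta$. ∎

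*Proof of Theorem 9.* The unit ball is a union of $2^m$ cubes of diameter 1, so $\kappa\le2^m$. The separated sets $\{2,4,\dots,2R\}^m$ and $\{1,3,\dots,2R-1\}^m$ have $R^m$ points each and are joined by $(2R-1)^m$ edges. Hence $\Lambda=\kappa=2^m$, and $(0,0,\kappa)$ is attainable.

Theorem 8 applies with $L=\Lambda$. It remains to match the third case of Section IV-A. With $\lambda,\mu$ as there, set
$$s=2\lambda/\Lambda>\Lambda,\qquad b^2=\frac{\kappa}{s^2-\Lambda s},\qquad a=sb.$$
Then $a^2=\kappa+\Lambda ab$ and $\Lambda ab=\mu a^2+\lambda b^2$. Since $\kappa=\beta(\lambda+\mu-1)$, these identities give
$$(1-\mu)(\beta+a^2)=\lambda(\beta+b^2).$$
For $0<a'<a$, the attainable triple $(a'^2,b^2,\kappa+\Lambda a'b)$ satisfies the hypothesis of Lemma 11(ii). Letting $a'\uparrow a$ gives $\mathrm{PoA}_V(\beta)\ge\lambda/(1-\mu)$. ∎

**Remark 12.** The lower bounds are robust in three ways.

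- *Slow motion.* Hold each configuration for $R$ steps, and insert a fixed number of transit steps so that speeds and accelerations are as small as desired. Transit changes each cost by $O(1)$, while a deviator loses $R(F(x,y)-E(x))$. The equilibrium and the limiting ratio therefore survive as $R\to\infty$.
- *Smooth costs.* Each instance involves finitely many distances. The threshold can be replaced by a smooth non-increasing function with the same values on them.
- *Altruism.* Each player's two personal costs are equal, so the bad profile stays a NE under any positive weight on the proximity term. Weight 2 corresponds to every player minimizing $C$ itself.

The constructions approaching $\Lambda^2$ and $\Phi$ do place arbitrarily many vehicles within one safety zone.

## V. Congestion Costs as Surrogate Objectives

By Remark 12, reweighting the proximity cost does not improve the worst case. Changing its shape does.

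A *continuous surrogate* is a family of continuous functions $g_{n,i}:V^n\to\mathbb R$. It may depend on $f$ and $\beta$, but not on the trajectory sets or personal costs. Player $i$ now minimizes $J_i^{\rm per}(\gamma_i)+\sum_tg_{n,i}(\gamma(t))$. The PoA of the surrogate is the supremum of $C(\gamma)/\min C$ over all games and their resulting equilibria, where $C$ is still the true social cost.

Let $B$ be the ball of radius $1/2$ about the origin, and let $k(z)=|B\cap(B+z)|/|B|$, where $|\cdot|$ is volume. The *footprint surrogate* with parameter $D$ is
$$g_{n,i}(x)=2D\sum_{j\ne i}k(x_i-x_j).$$
Up to an additive constant, this is the congestion cost of [1] with a linear load function, footprint $B$, and integrals in place of grid sums.

**Theorem 13.** Let $f$ be the unit threshold. The following hold on the line, in $\ell_\infty^2$ and in the Euclidean plane, respectively.

(i) For $\beta\ge4$, the footprint surrogate with $D=3,\,9,\,10$ has PoA at most $D$.

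(ii) For every $\beta>0$, every continuous surrogate has PoA at least $3,\,9,\,7$.

In the Euclidean plane, moreover:

(iii) For every $\varepsilon>0$, some continuous surrogate, not required to be pairwise, has PoA at most $7+\varepsilon$ for all sufficiently large $\beta$.

The surrogates in (i) and (iii) define potential games, so they have equilibria. Table I compares the guarantees.

**Table I. PoA for the unit threshold.**

| Objective of the vehicles | Line | Rectangles | Euclidean plane |
|---|---|---|---|
| True cost, $\beta\ge5/3$ | 4 | 16 | in $[17,21]$ |
| Footprint surrogate, $\beta\ge4$ | 3 | 9 | in $[7,10]$ |
| Best continuous surrogate, $\beta\to\infty$ | 3 | 9 | 7 |

### A. The Footprint Surrogate

*Proof of (i).* Put $Q(x,y)=\sum_{i,j}k(x_i-y_j)$. This is $|B|^{-1}$ times the $L^2$ inner product of $\sum_i\mathbf 1_{B+x_i}$ and $\sum_j\mathbf 1_{B+y_j}$. We claim that
$$Q(x,x)\le F(x,x)\le D\,Q(x,x).\tag{4}$$
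The first inequality holds term by term. For the second, it suffices to find a non-negative measure $\nu$ of mass $D$ with $k*\nu\ge1$ on the unit ball. Indeed, Cauchy–Schwarz then gives
$$F(x,x)\le\int Q(x,x+w)\,d\nu(w)\le D\,Q(x,x),$$
where $x+w$ is the translated configuration.

In $\ell_\infty^m$ we have $k(z)=\prod_j(1-|z_j|)_+$, and counting measure on $\{-1,0,1\}^m$ works.

In the Euclidean plane, take $d\nu=\frac{16}{5\pi}(\frac52-\|w\|^2)_+\,dw$, which has mass 10. The function $4k/\pi$ is the density of the difference $Z$ of two independent uniform points of $B$. We have $\mathbb EZ=0$ and $\mathbb E\|Z\|^2=1/4$. So for $\|z\|\le1$,
$$(k*\nu)(z)\ge\tfrac45\,\mathbb E\big(\tfrac52-\|z-Z\|^2\big)\ge\tfrac45\big(\tfrac52-1-\tfrac14\big)=1.$$

Now let $\gamma$ be a surrogate equilibrium and $\gamma'$ any profile. Write $Q_0,Q_1$ for the sums over $t$ of $Q(\gamma(t),\gamma(t))$ and $Q(\gamma'(t),\gamma'(t))$. Summing the equilibrium conditions and using $2Q(x,y)\le Q(x,x)+Q(y,y)$ gives
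$$P+2D(Q_0-N)\le P'+DQ_0+DQ_1.$$
By (4),
$$C(\gamma)\le P+DQ_0-N\le P'+DE'+(3D-1)N.$$
This is at most $D\,C(\gamma')$, because $(D-1)\beta\ge3D-1$. ∎

### B. A Lower Bound for All Continuous Surrogates

*Proof of (ii).* Take a finite piece of $\mathbb Z^m$, or of the unit triangular lattice in the Euclidean case. Let $d$ be the average number of its points within distance 1 of one of its points, that point included. For large pieces, $d$ approaches $3^m$ or 7.

Let $x$ place $M$ vehicles at each point, and take $T=1$. Player $i$ chooses between $x_i$, at personal cost $\beta$, and $(1+\epsilon)x_i$, at personal cost $\beta+1$. For small $\epsilon>0$, a single move changes each $g_{n,i}$ by less than 1. Hence $x$ is a surrogate equilibrium.

Its average true cost is $\beta+Md-1$. The dilated configuration has average true cost $\beta+M$. Let $M\to\infty$. ∎

### C. An Asymptotically Optimal Euclidean Surrogate

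*Proof of (iii).* A closed unit disc contains at most seven points with mutual distances at least 1. Indeed, any two of them other than the center subtend at least $60^\circ$ there. By compactness, there is $\delta\in(0,1/2)$ such that a closed disc of radius $1+2\delta$ contains at most seven points with mutual distances above $1-2\delta$. Call a set with such mutual distances *sparse*.

Let $G$ be the vertex set of a square grid with cells of diameter $\delta$. Distribute each vehicle over the corners of its cell with bilinear interpolation weights. This defines a load $l(x)\in\ell^2(G)$ that is continuous in $x$. If $F^\pm$ are the forms with thresholds $1\pm2\delta$, then
$$F^-(l(x),l(x))\le F(x,x)\le F^+(l(x),l(x)).\tag{5}$$

On $\ell^2(G)$, define $\|z\|_*=\inf\sum_r\|z_r\|_2$, over finite decompositions $z=\sum_r z_r$ into functions with sparse supports. The grid is a finite union of sparse sets, so this is a norm with $\|z\|_*\le K\|z\|_2$ for some $K$.

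The degree bound gives $|F^+(z_r,z_s)|\le7\|z_r\|_2\|z_s\|_2$, and therefore $F^+(z,z)\le7\|z\|_*^2$. For finitely supported $z\ge0$ we also have $\|z\|_*^2\le F^-(z,z)$. This is immediate when the support is sparse. Lemma 5, at scale $1-2\delta$ and with $\Theta=\|\cdot\|_*^2$, reduces the general case to that one.

We smooth the squared norm by its Moreau envelope
$$\Psi(l)=\inf_z\big(\|z\|_*^2+M\|l-z\|_2^2\big).$$
This function is convex and differentiable, with $2M$-Lipschitz gradient [17, Ch. 12]. The triangle and Cauchy–Schwarz inequalities give $\Psi(l)\le\|l\|_*^2\le(1+K^2/M)\Psi(l)$.

Choose $M$ so that $D=7(1+K^2/M)\le7+\varepsilon$. Give every player the surrogate $g(x)=D\,\Psi(l(x))$. By (5) and the preceding estimates,
$$F(x,x)\le g(x)\le D\,F(x,x).$$

Let $\gamma$ be a surrogate equilibrium. Switching player $i$ to $\gamma'_i$ changes the load at time $t$ by a vector $d_{i,t}$ with $\|d_{i,t}\|_2^2\le2$. Hence
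$$J_i^{\rm per}(\gamma_i)-J_i^{\rm per}(\gamma'_i)\le D\sum_t\big(\langle\nabla\Psi(l(\gamma(t))),d_{i,t}\rangle+2M\big).$$
We have $\sum_id_{i,t}=l(\gamma'(t))-l(\gamma(t))$. Summing over $i$ and using convexity gives
$$P+\sum_tg(\gamma(t))\le P'+\sum_tg(\gamma'(t))+2DMN.$$
Thus $C(\gamma)\le P'+DE'+D(2M+1)N$. This is at most $D\,C(\gamma')$ once $(D-1)\beta\ge D(2M+1)$. ∎

## VI. Conclusions and Outlook

When personal costs are bounded below, a bounded monotone proximity cost has a PoA bound that is independent of its shape and of the number of vehicles. The shape of the safety zone governs this bound. For threshold costs and $\beta\ge4$, the footprint cost of [1] improves the guarantee, and it is an optimal continuous objective on a line and for rectangles.

Three questions remain open. The first is the exact Euclidean value of $\Lambda^2\in[17,21]$. The second is whether a pairwise surrogate can approach 7 in the Euclidean plane. The third is how far the constants drop when the number of vehicles in a safety zone is capped.

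## Appendix

We prove the geometric claims of Theorem 10. Here $|uv|$ denotes Euclidean distance, and angles are in degrees.

Suppose $r=|uv|$ and $s=|ua|$ lie in $(0,1]$, and $|av|>1$. Since $r^2+s^2-1\le r^2s$, and symmetrically in $r,s$, the cosine rule gives
$$\cos\angle vua<\tfrac12\min\{r,s\}.\tag{6}$$
In particular this angle exceeds 60, so $\kappa\le5$. A regular pentagon shows that $\kappa=5$.

### A. The Bound $\Lambda^2\ge17$

We use the vertices of a Cairo pentagonal tiling and one point in each tile. Scale the threshold distance to $\sqrt{26}$. For each $c=(10i,10j)$ with $i,j\in\mathbb Z$:

- put $c+(5,5)$ in $Y$;
- if $i+j$ is even, put $c\pm(0,4)$ in $X$ and $c\pm(3,0)$ in $Y$;
- if $i+j$ is odd, put $c\pm(4,0)$ in $X$ and $c\pm(0,3)$ in $Y$.

Under the symmetries of this pattern, each point of $X$ is equivalent to $(0,4)$, and each point of $Y$ to $(3,0)$ or $(5,5)$. The least squared distance is 52 within $X$ and 29 within $Y$, so both sets are separated.

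The neighbors of $(3,0)$ are $(0,\pm4)$ and $(6,0)$. Those of $(5,5)$ are $(0,4)$, $(6,0)$, $(10,6)$ and $(4,10)$. Those of $(0,4)$ are $(\pm3,0)$ and $(0,7)$, of degree 3, and $(\pm5,5)$, of degree 4.

Thus exactly 17 walks of length two start at each point of $X$. Restrict to a square of side $R$, obtaining sets $X_R,Y_R$ and their matrix $A$. Then $\|A^\top\mathbf 1\|_2^2=17|X_R|-O(R)$. Since $|X_R|$ has order $R^2$, we obtain $\Lambda^2\ge17$.

### B. Auxiliary Lemmas

Fix finite separated sets $X,Y$. A common point of $X$ and $Y$ forms a component of norm 1, so we may delete it. We also delete isolated vertices. After shrinking the picture slightly, all edges have length below 1 and all non-adjacent pairs are still at distance above 1.

The straight-line drawing has no crossings, as is known for triangle-free unit disk graphs [18]. Indeed, suppose edges $ua$ and $vb$ with four distinct endpoints meet, where $u,b\in X$. Then $2<|ub|+|av|\le|ua|+|vb|<2$, a contradiction.

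The edges at a vertex divide the full angle into *corners*, each larger than 60 by (6). A vertex of degree one has a single corner of 360. Each edge has two *sides*. Each side has a corner at each end, and each corner is bounded by two sides.

Call an edge *short* if its length is at most $1/2$, and *long* otherwise. Two short edges cannot share a vertex. By (6), a corner bounded by a short edge exceeds $\arccos(1/4)>75.5$.

A *cell* is a convex quadrilateral bounded by four edges. Splitting it along each diagonal shows that each of its points is within distance 1 of one of its $X$-vertices and of one of its $Y$-vertices. So a cell contains no other vertex, and no edge enters it. Its interior angles are therefore corners, and we call its four inward-facing sides *cell sides*. Distinct cells share no corner or side. A corner belongs to a cell exactly when the sides bounding it do.

Put $\sigma=180/\sqrt{21}$, so that $\sigma^2=10800/7<1543$.

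**Lemma 14.** If a cell has angles $\theta_1,\dots,\theta_4$ in cyclic order, then for all $z_1,\dots,z_4\ge0$,
$$\sum_i\theta_iz_i^2\ge2\sigma(z_1z_2+z_2z_3+z_3z_4+z_4z_1).$$

*Proof.* The diagonal from vertex 1 to vertex 3 is strictly the longest segment of both triangles that it creates. So in each triangle, twice the angle at vertex 1 plus the angle at vertex 3 is below 180. Adding gives $2\theta_1+\theta_3<360$, whence $\theta_1<150$. The same holds for every $\theta_i$.

The function $H=(\theta_1^{-1}+\theta_3^{-1})(\theta_2^{-1}+\theta_4^{-1})$ is convex, being a sum of terms $1/(\theta_i\theta_j)$. The vertices of the polytope $\{60\le\theta_i\le150,\ \sum_i\theta_i=360\}$ are the permutations of $(60,60,90,150)$. There $H$ equals $7/10800$ or $4/6750$. Hence $H\le\sigma^{-2}$. Finally,
$$\sum_i\theta_iz_i^2\ge\frac{(z_1+z_3)^2}{\theta_1^{-1}+\theta_3^{-1}}+\frac{(z_2+z_4)^2}{\theta_2^{-1}+\theta_4^{-1}}\ge\frac{2(z_1+z_3)(z_2+z_4)}{\sqrt H}.\qquad∎$$

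**Lemma 15.** Consider a side of an edge $uv$ that is not a cell side, with corners $\theta$ at $u$ and $\varphi$ at $v$.

(i) If $uv$ is short, then $\theta+\varphi>208$.

(ii) If $uv$ is long and $\theta\varphi<4\sigma^2$, then one of the two corners is bounded by a short edge.

*Proof.* In (i), suppose for a contradiction that $\theta+\varphi\le208$. In (ii), the inequality $(\theta-60)(\varphi-60)>0$ gives $\theta+\varphi<163$. In both cases, each corner is below 180. Let $ua$ and $vb$ be the other edges bounding the two corners. Then $a$ and $b$ are distinct and lie in the same open half-plane bounded by the line $uv$.

We first show that $uvba$ is a convex quadrilateral. If $\varphi\le\angle uva$, the ray from $v$ through $b$ meets the segment $ua$. Since edges do not cross, $b$ then lies in the triangle $uva$. That gives $|ub|\le1$, which is impossible. So $\angle uva<\varphi$, and likewise $\angle vub<\theta$. The segments $av$ and $bu$ therefore cross, which proves convexity.

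Our side is not a cell side, so $|ab|>1$. Let $\hat a,\hat b$ be the interior angles of the quadrilateral at $a,b$. Projection on the line $ab$ gives
$$1<|ab|\le|uv|+|ua|\cos\hat a+|vb|\cos\hat b.\tag{7}$$

Next, suppose $\hat a\ge90$. Since $|uv|<1<|av|$, there is a point $a'$ inside the segment $ua$ with $|a'v|=1$. Then $|a'b|\ge|ab|>1$, so $\angle a'vb>60$. Put $\omega=\angle ua'v$. In the triangle $ua'v$ we have $|uv|<|a'v|=1$, so $\omega$ is acute, $\omega<\theta$, and $\sin\omega\le|uv|$. Also $\varphi=(180-\theta-\omega)+\angle a'vb$. We have shown that
$$\hat a\ge90\quad\Longrightarrow\quad\theta+\varphi>240-\min\{\theta,\arcsin|uv|\}.\tag{8}$$
The symmetric statement holds for $\hat b$.

(i) If $\hat a$ or $\hat b$ is at least 90, then (8) gives $\theta+\varphi>210$, a contradiction. Otherwise both are acute and $\hat a+\hat b\ge152$. Then (7) gives $1<\frac12+2\cos76^\circ<0.99$, again a contradiction.

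(ii) Here $\hat a+\hat b>197$. By (7), the two angles cannot both be at least 90. By symmetry, assume $\hat b<90$, so that $\hat a>107$. Then (8) gives $2\theta+\varphi>240$, and hence
$$\varphi(240-\varphi)<2\theta\varphi<8\sigma^2<75\cdot165.$$
As $\varphi<103$, this forces $\varphi<75$.

The expression $r^2+s^2-2rs\cos\varphi$ is convex in $(r,s)$. Because $\varphi>60$, its maximum on $[0,1]^2$ is at $(1,1)$. The triangle $uvb$ thus gives
$$|ub|^2\le2-2\cos75^\circ<1.49.$$
If $ua$ were long, the triangle $uab$ would give
$$|ub|^2>\tfrac14+1+\sin17^\circ>1.54.$$
Hence $ua$ is short. ∎

### C. The Bound $\Lambda^2\le21$

We split each corner $\theta$ that is not in a cell between its two sides. If it lies between a short and a long edge, the long one receives $\max\{\theta/2,52\}$ and the short one receives
$$h(\theta)=\min\{\theta/2,\ \theta-52\}.$$
Otherwise each receives $\theta/2$. We claim that the two shares received by any non-cell side have product at least $\sigma^2$.

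A side of a short edge receives $h(\theta)$ and $h(\varphi)$. This includes endpoints of degree one, since $h(360)=180$. We have $\theta,\varphi>75.5$, and $\theta+\varphi>208$ by Lemma 15(i). On $[75.5,360]$ the function $\log h$ is increasing and concave, so
$$h(\theta)h(\varphi)\ge h(75.5)\,h(132.5)=23.5\cdot66.25>\sigma^2.$$

A side of a long edge receives at least $\theta/2$ and $\varphi/2$. This suffices if $\theta\varphi\ge4\sigma^2$. Otherwise, Lemma 15(ii) shows that one share is at least 52. The other exceeds 30, and $52\cdot30>\sigma^2$. This proves the claim.

Now let $z\ge0$ be a function on the vertices. A non-cell side of $uv$ with shares $s,s'$ satisfies $sz_u^2+s'z_v^2\ge2\sigma z_uz_v$. Add these inequalities to those of Lemma 14 for all cells. The corners at each vertex sum to 360 and each edge has two sides, so
$$360\sum_uz_u^2\ge4\sigma\sum_{\text{edges }uv}z_uz_v.$$
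Let $z$ restrict to non-negative unit vectors $p$ on $X$ and $q$ on $Y$. Then $p^\top A_{X,Y}q\le180/\sigma=\sqrt{21}$, so $\Lambda^2\le21$. Theorem 8 with $L=\sqrt{21}$ completes the proof of Theorem 10. ∎
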